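\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newdefinition{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{mythem}{Theorem}
\newproof{myprf}{Proof}

\begin{document}

\begin{frontmatter}
\title{An Insertion Proof of the Corner Occupying Theorem for Two-dimensional Rectangle Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
This paper gives a short proof of the corner occupying theorem of Huang, Ye and Chen: whenever finitely many integral rectangles fit orthogonally into an integral rectangular container, they can be packed one at a time, each into a bottom-left corner formed by the container and the earlier rectangles. The packing order is obtained by setting aside a rectangle with the highest bottom edge, ordering the others, and inserting it into their list. The proof uses no earlier result. It also covers the enhanced form of the theorem and real side lengths.
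\end{abstract}
\end{frontmatter}

\section{Introduction}
An instance of the integral rectangle packing problem consists of $n$ rectangles and a $W\times H$ container, all with positive integer side lengths. The rectangles are to be placed in the container without overlap, with sides parallel to its borders and vertices at integer points. Rotation by a right angle is allowed.

Many algorithms place the rectangles one by one and try only a few positions for each. Such a restriction may lose every solution, as Baker et al.\ \cite{baker} showed for the rule that always takes the lowest, then leftmost, position. Huang, Ye and Chen \cite{huang} proved that some solution survives if all bottom-left corners are admitted. This is the corner occupying theorem; they treat real side lengths in \cite{huangreal}.

The difficulty lies in finding the order of placement. In \cite{huang} it comes from an escaping lemma. One follows a chain of rectangles, each over the previous one and each free on its right, until reaching a rectangle that is also free above. Such rectangles are removed repeatedly, and the order of removal is reversed. Removal orders for translation in a single direction go back to Guibas and Yao \cite{guibas}.

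A suitable order is also provided by the sequence pair theorem of Jerrum \cite{jerrum} and Murata et al.\ \cite{murata}. The shortest earlier proof of its existence known to us is that of Silvanus and Vygen \cite[Lemma 11]{silvanus}. They define a digraph with two kinds of arcs and show that consecutive arcs of different kinds can be replaced by one arc. They then deduce acyclicity by considering shortest paths, and take a topological order.

This paper builds the order directly. The observation is that an induction need not remove the \emph{last} rectangle of the order, which takes work to find. It can remove a rectangle with the highest bottom edge, because that rectangle can be inserted into \emph{every} valid order of the others. No chain, auxiliary digraph or acyclicity argument is then needed, and the check involves only three rectangles at a time.

Our contribution is this proof of Lemma \ref{lem:insert}; the statement of the lemma is one half of the sequence pair theorem. The insertion step resembles the textbook proof of R\'edei's theorem that every tournament has a Hamiltonian path \cite{redei}, and treating objects in order of height is familiar from plane sweep algorithms such as \cite{ottmann}. The remaining step, minimizing the sum of the coordinates, is taken from \cite{huang} and is carried out in full below.

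Section 2 fixes the terminology and Section 3 contains the proof. Section 4 shows why the argument is limited to two dimensions.

\section{Notations and definitions}
The container is $[0,W]\times[0,H]$. Once placed, in either orientation, rectangle $i$ occupies $[x_i,x_i']\times[y_i,y_i']$, where $x_i<x_i'$ and $y_i<y_i'$. Coordinates are integers unless stated otherwise.

\begin{mydef}[West and South]
Rectangle $i$ is \emph{west} of rectangle $j$ if $x_i'\le x_j$, and \emph{south} of $j$ if $y_i'\le y_j$. Both relations are transitive.
\end{mydef}

\begin{mydef}[Feasible Packing]
A packing is \emph{feasible} if its rectangles lie in the container and no two of them overlap, i.e., share an interior point. Two rectangles are non-overlapping exactly when one of them is west or south of the other.
\end{mydef}

\begin{mydef}[Over and On the Right]
Rectangle $j$ is \emph{over} rectangle $i$ if some upward translate of $i$ overlaps $j$. It is \emph{on the right} of $i$ if some rightward translate of $i$ overlaps $j$.
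\end{mydef}

\begin{mydef}[Corner Occupying Action]
A rectangle of a feasible packing is \emph{bottom-left stable} if it can slide neither leftwards nor downwards without overlapping another rectangle or leaving the container. A \emph{corner occupying action} adds one rectangle to a feasible packing so that the result is feasible and the added rectangle is bottom-left stable in it.
\end{mydef}

\section{Corner Occupying Theorem}
One lemma is needed.

\begin{mylem}[Insertion Lemma]\label{lem:insert}
The rectangles of a feasible packing can be listed so that each is west or south of every later one.
\end{mylem}

\begin{myprf}
We use induction on the number of rectangles, the empty packing being trivial. Set aside a rectangle $t$ with $y_t$ largest, and list the others as required. If each of them is west or south of $t$, put $t$ last. Otherwise insert $t$ just before the first rectangle $b$ that is neither west nor south of $t$. We only have to compare $t$ with the rectangles after it.

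Neither $t$ nor $b$ is south of any rectangle, because their top edges lie strictly above $y_t$, the highest bottom edge. Hence $t$ is west of $b$, since the two do not overlap, and $b$ is west of every later rectangle, by the property of the list. So $t$ is west of every later rectangle. $\square$
\end{myprf}

Fig.~\ref{fig:insert} illustrates the insertions.

\begin{figure}[ht]
\begin{center}
\setlength{\unitlength}{1mm}
\begin{picture}(70,30)
\put(0,0){\framebox(20,10){1}}
\put(20,0){\framebox(10,20){2}}
\put(0,10){\framebox(10,20){3}}
\put(10,10){\framebox(10,10){4}}
\put(10,20){\framebox(20,10){5}}
\put(44,26){$(\mathbf{1})$}
\put(44,20){$(1,\mathbf{2})$}
\put(44,14){$(1,\mathbf{3},2)$}
\put(44,8){$(1,3,\mathbf{4},2)$}
\put(44,2){$(1,3,4,2,\mathbf{5})$}
\end{picture}
\caption{Rectangles numbered by the height of their bottom edges, and the successive lists}
\label{fig:insert}
\end{center}
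\end{figure}

The second sentence of the following theorem is the enhancement stated at the end of Section 3 of \cite{huang}.

\begin{mythem}[Corner Occupying Theorem]\label{thm:corner}
If $n$ integral rectangles have a feasible packing in an integral rectangular container, then some feasible packing of them is built from the empty container by $n$ corner occupying actions. Moreover, the actions can be chosen so that no rectangle already present is over or on the right of the one being added.
\end{mythem}

\begin{myprf}
Choose a feasible packing that minimizes the non-negative integer $\sum_i(x_i+y_i)$. Put its rectangles into their positions in the order given by Lemma \ref{lem:insert}.

Suppose that rectangle $i$, when added, can slide leftwards or downwards. All gaps are integers, so it can slide by a whole unit. After this move it is still west or south of every later rectangle, and thus overlaps none of them. We obtain a feasible packing of all $n$ rectangles with a smaller sum, a contradiction. So every step is a corner occupying action.

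Finally, each earlier rectangle is west or south of $i$, and remains so when $i$ moves upwards or rightwards. It is therefore neither over nor on the right of $i$. $\square$
\end{myprf}

Note that minimality served only to make every rectangle bottom-left stable in the complete packing. The proof thus shows that \emph{every} feasible packing with this property is built by corner occupying actions, which is Theorem 1 of \cite{huang}.

The proof also applies to real side lengths and coordinates, the setting of \cite{huangreal}. Lemma \ref{lem:insert} does not use integrality. With the orientations fixed as in some feasible packing, the feasible position vectors form a non-empty bounded set. This set is closed, being a finite union of solution sets of systems of weak linear inequalities. Hence the sum attains a minimum on it, and a slide of any positive length gives the same contradiction.

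\section{The Three-dimensional Case}
The proof of Lemma \ref{lem:insert} uses the fact that, once ``south'' is excluded, only one transitive relation remains. In space two would remain, and the lemma fails. Take the familiar cyclic arrangement of three slabs,
\begin{align*}
A&=[0,1]\times[0,2]\times[1,2],\\
B&=[1,2]\times[0,1]\times[0,2],\\
C&=[0,2]\times[1,2]\times[0,1].
\end{align*}
Each pair is separated along exactly one axis: $A$ comes before $B$ along the $x$-axis, $B$ before $C$ along the $y$-axis, and $C$ before $A$ along the $z$-axis. No list meets all three requirements. This rules out the direct extension of our proof. It does not decide the three-dimensional corner occupying question raised in \cite{huang}.

\begin{thebibliography}{9}

\bibitem{baker}
B.~S. Baker, E.~G. Coffman, Jr., R.~L. Rivest. Orthogonal packings in two dimensions, SIAM Journal on Computing 9 (1980) 846--855.

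\bibitem{guibas}
L.~J. Guibas, F.~F. Yao. On translating a set of rectangles, in: Proceedings of the 12th Annual ACM Symposium on Theory of Computing, 1980, pp. 154--160.

\bibitem{huangreal}
W. Huang, T. Ye, D. Chen. Bottom-left placement theorem for rectangle packing, arXiv:1107.4463 (2011).

\bibitem{huang}
W. Huang, T. Ye, D. Chen. Corner occupying theorem for the two-dimensional integral rectangle packing problem, arXiv:1111.3715 (2011).

\bibitem{jerrum}
M. Jerrum. Complementary partial orders and rectangle packing, Technical report, Department of Computer Science, University of Edinburgh, 1985.

\bibitem{murata}
H. Murata, K. Fujiyoshi, S. Nakatake, Y. Kajitani. VLSI module placement based on rectangle-packing by the sequence-pair, IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems 15 (1996) 1518--1524.

\bibitem{ottmann}
T. Ottmann, P. Widmayer. On translating a set of line segments, Computer Vision, Graphics, and Image Processing 24 (1983) 382--389.

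\bibitem{redei}
L. R\'edei. Ein kombinatorischer Satz, Acta Litterarum ac Scientiarum Szeged 7 (1934) 39--43.

\bibitem{silvanus}
J. Silvanus, J. Vygen. Few sequence pairs suffice: Representing all rectangle placements, arXiv:1708.09779 (2017).

\end{thebibliography}

\end{document}
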